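# Herding Is Suboptimal in Every Canonical Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding greedily picks points from a finite subset of the unit ball of $\mathbb R^d$ so that their running average approaches the mean of the set. Harvey and Samadi gave another algorithm with error roughly $\sqrt d/t$ after $t$ steps. They conjectured that Herding is worse, and left open whether it helps to first move the set into John's position. We prove their conjecture and show that no canonical change of coordinates closes the gap.

For every large prime $d+1$ we construct a set of $O(d^4)$ points whose symmetry group is irreducible. On this set Herding, with zero initial weight and ties broken by index, has error $\Theta(\min\{\sqrt t,d\}/t)$ for every $t\ge1$. The same holds under every linear preconditioner that commutes with orthogonal maps. For affine-invariant preconditioners we raise the worst-case lower bound to $\Omega(d\log d/t)$. Both bounds are tight among sets whose mean is the center of their smallest enclosing ellipsoid. Finally, among sets whose mean is the center of their John ellipsoid, preconditioning by that ellipsoid has worst-case error $\Theta(d^2/t)$. This last result holds for all large $d$ and any tie-breaking rule.

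**Keywords:** Herding, lower bounds, preconditioning, John's position

## 1. Introduction

Herding (Welling (2009)) is a deterministic substitute for random sampling. Given a finite set $\mathcal X$ in the unit ball of $\mathbb R^d$, it repeatedly outputs the point that lies furthest in the direction opposite to the accumulated error. If the convex hull of $\mathcal X$ contains a ball of radius $r$ around the mean, then the average of the first $t$ outputs has error $O(1/(rt))$ (Chen et al. (2010); Bach et al. (2012)). Independent samples have error of order $1/\sqrt t$.

Harvey and Samadi (2014) studied how the coefficient of $1/t$ depends on the dimension. For a centered set in John's position, the bound above becomes $O(d/t)$. They showed that error $\Omega(\sqrt d/t)$ is unavoidable in the worst case, and they used discrepancy theory to achieve $O(\sqrt d\log^{2.5}|\mathcal X|/t)$.

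That side of the problem is now well understood. A theorem of Banaszczyk (2012) gives error $O((\sqrt d+\sqrt{\log|\mathcal X|})/t)$. Dutta et al. (2026) attain $O(\sqrt d/t)$ efficiently when $d\ge\log^7|\mathcal X|$, and a preprint of OpenAI (2026) obtains the existential bound $O(\sqrt d/t)$ for sets of any size.

These advances do not address Herding itself, about which Harvey and Samadi raised two questions. The first is whether its $O(d/t)$ bound is tight. They conjectured that Herding is worse than their algorithm, and they proved a separation in the $\ell_\infty$-norm through a lower bound of $\Omega(\sqrt d/t)$. We know of no larger lower bound for sets in John's position. The second question is what error results, in the original norm, from mapping a set to John's position and running Herding there.

We answer both questions with tight bounds. The error in John's position can be $\Omega(d/t)$, and the proposed preprocessing can increase the error to $\Omega(d^2/t)$. Our main result shows that the fault does not lie with John's position in particular. It is an example so symmetric that whitening, John's position, Löwner's position and every other canonical normalization leave it unchanged. On this example Herding is, up to a constant factor, no better than independent sampling throughout its first $d^2$ steps. A variant of the example shows that affine invariance costs a further factor of $\log d$.

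Our constructions build on two earlier ideas. The first is that a greedy rule can drift in one direction while it is occupied with others. This drives the $\ell_\infty$ example of Harvey and Samadi, and also a lower bound for greedy vector balancing (Czerwiński et al. (2026)). The new difficulty is that a symmetric set contains many images of each drifting point, and most of them would undo the drift. We must keep Herding away from all of these images forever.

The second idea is that errors at geometrically spaced time scales can add up in a single iterate. This is familiar from lower bounds for subgradient descent (Harvey et al. (2019); Zamani and Glineur (2023)). Our matching upper bound uses the suffix-averaging argument of Shamir and Zhang (2013).

### 1.1. Outline

Section 2 defines preconditioned Herding and states the results. Section 3 contains the symmetric construction and its two applications. Section 4 treats John's position, and Section 5 proves the remaining upper bounds. Section 6 gives extensions and open questions.

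## 2. Formal Definitions and Main Results

We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator vector of a set $A$. The sum of the entries of $v$ is $\sigma(v)$. For a positive definite matrix $M$, let $\|v\|_M^2=\langle Mv,v\rangle$. Implied constants are absolute, and we do not optimize them.

### 2.1. Preconditioned Herding

Let $\mathcal X\subset\mathbb R^d$ be a set of $n$ points with mean $\mu$ and full-dimensional convex hull $\mathcal K$. Put $\delta=\max_{x\in\mathcal X}\|x\|_2$. Herding with a positive definite matrix $M$ is the iteration

$$w_0=0,\qquad x_{t+1}\in\arg\max_{x\in\mathcal X}\langle Mw_t,x\rangle,\qquad w_{t+1}=w_t+\mu-x_{t+1}.\tag{1}$$

Ordinary Herding has $M=I$. In general, (1) runs ordinary Herding on $M^{1/2}\mathcal X$ and maps the outputs back. The *error* at time $t$ is measured in the original space:

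$$\Big\|\frac1t\sum_{i\le t}x_i-\mu\Big\|_2=\frac{\|w_t\|_2}{t}.$$

Unless stated otherwise we use the convention of Harvey and Samadi (2014): the points of $\mathcal X$ come in a list, and a tie goes to the earliest one.

**Definition 1 (Preconditioner)** *A preconditioner assigns a positive definite matrix $M(\mathcal X)$ to each set $\mathcal X$, regardless of how the set is listed. It is* canonical *if*

$$M(T\mathcal X)=T^{-\mathsf T}M(\mathcal X)T^{-1}\tag{2}$$

*for every orthogonal matrix $T$. It is* affine-invariant *if (2) holds for every invertible $T$.*

Thus a canonical preconditioner is one that does not depend on a choice of orthonormal basis. The constant choice $M=I$ is canonical. The inverse covariance matrix of $\mathcal X$ is affine-invariant. So are the *John preconditioner* $M_{\rm J}$ and the *Löwner preconditioner* $M_{\rm L}$. Up to translation, their unit balls are the largest-volume ellipsoid inside $\mathcal K$ and the smallest-volume ellipsoid containing $\mathcal K$, respectively. A set is in *John's position* if $M_{\rm J}$ is a multiple of $I$.

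**Definition 2 (Irreducible set)** *A set $\mathcal X\subset\mathbb R^d$, with $d\ge2$, is irreducible if the orthogonal maps that preserve it have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.*

An irreducible set has $\mu=0$, and both of its ellipsoids are balls centered at $0$. If $M$ is canonical, then every symmetry of $\mathcal X$ preserves the eigenspaces of $M(\mathcal X)$, so $M(\mathcal X)$ is a multiple of $I$. On an irreducible set, therefore, every canonical preconditioner gives ordinary Herding.

### 2.2. Lower and Upper Bounds

**Theorem 3** *Let $d+1$ be a sufficiently large prime. There is an irreducible set $\mathcal X\subset\mathbb R^d$ of $O(d^4)$ points, each of norm $1+o(1)$, and a listing of it, such that Herding with any canonical preconditioner has the following properties.*

*(i) For every $t\ge1$, the error is $\Theta(\min\{\sqrt t,d\}/t)$.*

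*(ii) The first coordinate of $w_t$ has absolute value $\Omega(d)$ for all $t\ge d^2$, and its upper and lower limits as $t\to\infty$ differ by $\Omega(d)$.*

The algorithm of Harvey and Samadi has error $O(\sqrt d\log^{2.5}d/t)$ on this set, so their conjecture follows. Part (ii) improves their $\ell_\infty$ lower bound from $\sqrt d$ to $d$. It also shows that discarding an initial segment of the output does not remove the factor $d$.

**Theorem 4** *Let $d+1$ be a sufficiently large prime. There is a listed set of $O(d^4)$ points in $\mathbb R^d$ on which Herding with any affine-invariant preconditioner has error $\Omega(\delta d\log d/t)$ for infinitely many $t$. Both ellipsoids of this set are centered at its mean.*

The next theorem matches these bounds. The sets in Theorems 3 and 4 satisfy its hypothesis.

**Theorem 5** *Suppose that the smallest ellipsoid containing $\mathcal K$ is centered at $\mu$. The following hold for all $t\ge1$ and any tie-breaking rule.*

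*(i) With the canonical preconditioner $M_{\rm L}+I/(2\delta)^2$, the error is at most $2\delta(d+\sqrt2)/t$.*

*(ii) With the affine-invariant preconditioner $M_{\rm L}$, the error is at most $2\delta d(\ln d+2)/t$.*

For John's position alone there is a simpler example, which needs neither a prime nor a tie-breaking convention.

**Theorem 6** *For all sufficiently large $d$ and any tie-breaking rule, the following hold.*

*(i) There is a set of $2d^2$ points in John's position in $\mathbb R^d$ on which ordinary Herding has error $\Omega(\delta d/t)$ for all $t\ge d^2$.*

*(ii) There is a set of $2d^2$ points in $\mathbb R^d$ on which Herding with $M_{\rm J}$ has error $\Omega(\delta d^2/t)$ for all $t\ge d^2$.*

*In both sets the largest inscribed ellipsoid is centered at $\mu=0$. Among sets with this property, both bounds are tight.*

We will use the following form of the analysis of Chen et al. (2010).

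**Lemma 7** *Suppose that, in the norm $\|\cdot\|_M$, the body $\mathcal K-\mu$ lies between the balls of radii $r$ and $R$ around $0$. Then $\|w_t\|_M\le R^2/(2r)+R$ for all $t$.*

**Proof** We have $\|w_{t+1}\|_M^2\le\|w_t\|_M^2-2r\|w_t\|_M+R^2$. So the norm can increase only from a value below $R^2/(2r)$, and it increases by at most $R$. ∎

## 3. Main Lower Bound

### 3.1. Steering Herding on an Irreducible Set

Let $m=d+1$ be a large prime, and index the coordinates of $\mathbb R^m$ by $\mathbb F_m$. Let $\Pi$ be the orthogonal projection onto $H=\mathbf 1^\perp\cong\mathbb R^d$. The group $G$ of invertible affine maps of $\mathbb F_m$ acts on $\mathbb R^m$ by $ge_i=e_{g(i)}$. Since $G$ is doubly transitive, it acts irreducibly on $H$. Only its identity element, written $1$, fixes two points of $\mathbb F_m$.

Partition $\mathbb F_m$ into sets $S,U_0,U_1,U_2$ with $|S|=\lfloor\sqrt m\rfloor$ and $|U_j|\ge m/4$. Put

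$$k=2\lfloor10^{-6}m\rfloor,\qquad\kappa=\frac2{k+1}.$$

We will make Herding accumulate a prescribed error on the coordinates in $S$.

**Definition 8 (Schedule)** *A schedule is a sequence $Y_0,Y_1,\dots$ of nonnegative vectors supported on $S$. With $y_t=Y_{t+1}-Y_t$, it must satisfy the following for all $t\ge0$.*

*(S1) $Y_t=0$ if $t\le k$, and $Y_{t+3k^2}=Y_t$ if $t>k^2$.*

*(S2) Every entry of $y_t$ is at least $-\kappa$, and $\|y_t\|_1\le m^{-1/3}$.*

*(S3) $\|Y_t\|_1\le m\log m$. Moreover, $\|Y_t\|_1\le m/100$ or $\|Y_t\|_\infty\le m^{4/5}$.*

*(S4) $\langle Y_t,\,y_t+\kappa\mathbf 1\rangle\le1/10$.*

*(S5) $(\|Y_t\|_1+\sqrt m)\,\|y_{t+u}-y_t\|_\infty\le u/(10k)$ for $0\le u\le k$.*

The essential condition is (S4). It limits what Herding could gain by reducing the stored error at the full rate $\kappa$ instead of following the schedule.

**Theorem 9** *For every schedule there is a listed irreducible set $\mathcal X\subset H$ on which ordinary Herding satisfies*

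$$w_t=-\Pi(P_t+Y_t)\qquad\text{for all }t\ge0.$$

*Here $P_t\in[0,1]^m$ is supported on at most $k$ coordinates outside $S$, and $\|P_t\|_2^2=\Theta(\min\{t,k\})$. The set has $O(m^4)$ points, each with $\|x\|_2=1+o(1)$ and $\|x\|_1\le5$.*

**Proof sketch.** Each intended step raises one coordinate outside $S$ by $1$ and slightly lowers the $k$ coordinates raised most recently. The resulting pattern $P_t$ acts as a password. The coordinates are visited in a random order, so the only points that match the password well are the intended point and its close successors. All other points, including the symmetric images of the intended one, lose a constant in score. By (S4) they cannot recover it on $S$. A point that is $u$ steps ahead loses $\Omega(u/k)$, and by (S5) it cannot recover that either.

**Proof** We construct the set and then compare scores.

**The visiting order.** The following lemma is a union bound, which we carry out in Appendix A.

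**Lemma 10** *There are sets $B_j\subset U_{j\bmod3}$ of size $k$, for $1\le j\le4k$, such that for all $g\in G$:*

*(i) $|B_j\cap gB_{j'}|\le k/100$, unless $j=j'$ and $g=1$;*

*(ii) $\langle Y_t,\mathbf 1_{gB_1}\rangle\le\|Y_t\|_1/2$ whenever $\|Y_t\|_1>m/100$.*

Order each block $B_j$ arbitrarily. Let $i_1,i_2,\dots$ list the elements of $B_1,\dots,B_{4k}$ and then repeat those of $B_{k+1},\dots,B_{4k}$ forever. Any three consecutive blocks lie in different sets $U_j$, so

$$i_a\ne i_b\qquad\text{if }0<|a-b|\le2k.\tag{3}$$

Write $a\sim b$ if $a=b$, or if $a,b>k^2$ and $a\equiv b\pmod{3k^2}$. Equivalently, $a$ and $b$ refer to the same position in the same block. This relation implies $i_a=i_b$ and $y_a=y_b$, and also $a+j\sim b+j$ for all $j\ge0$.

Define the window $W_t=\{a:\max\{0,t-k\}<a\le t\}$, and let $A_t=\{i_a:a\in W_t\}$. Call a pair $(g,s)$ *aligned* with $t$ if $g=1$ and $a\sim b$ for some $a\in W_t$ and $b\in W_s$. Each window meets at most two blocks, so Lemma 10(i) gives

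$$|A_t\cap gA_s|\le k/25\qquad\text{if $(g,s)$ is not aligned with $t$.}\tag{4}$$

**Construction of $\mathcal X$.** For $0\le a\le k$ put

$$\phi_a=\frac{(k-a)(k-a+1)}{k(k+1)},\qquad\psi_a=\frac{2(k-a)}{k(k+1)},$$

and let both be zero for $a>k$. Then $\phi_0=1$, $\psi_0=\kappa$ and $\psi_a=\phi_a-\phi_{a+1}$. Define

$$P_t=\sum_{a=0}^{t-1}\phi_ae_{i_{t-a}},\qquad Q_t=\sum_{a=0}^{t-1}\psi_ae_{i_{t-a}},\qquad p_t=P_t+Y_t.$$

Both $P_t$ and $Q_t$ have support $A_t$, and $\sigma(Q_t)=1-\phi_t$. Since $\phi_a\ge1/4$ for $a\le k/2$, the vector $P_t$ has the stated properties. The intended steps are

$$z_t=p_{t+1}-p_t=e_{i_{t+1}}-Q_t+y_t.$$

Let $\mathcal X=\{\Pi gz_s:g\in G,\ s\ge0\}$, listed with $\Pi z_0$ first and $\Pi z_1$ second.

The sequence $z_s$ has period $3k^2$ from time $k^2+k$ onward, so $|\mathcal X|=O(m^4)$. The set is $G$-invariant and hence irreducible. The norm bounds follow from $\|Q_s\|_2^2\le\kappa$, $\|Q_s\|_1\le1$ and $\|y_s\|_1=o(1)$, together with $\|\Pi v\|_1\le2\|v\|_1$.

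**The scores.** Fix $t\ge1$ and write $\bar p=\sigma(p_t)/m$. When the weight is $-\Pi p_t$, the point $\Pi gz_s$ has score

$$F(g,s)=\langle-\Pi p_t,\Pi gz_s\rangle=-\langle p_t,gz_s\rangle+\bar p\,\big(\phi_s+\sigma(y_s)\big).$$

By (3) we have $i_{t+1}\notin A_t$, so the intended point has score

$$F(1,t)=\langle P_t,Q_t\rangle-\langle Y_t,y_t\rangle+\bar p\,\big(\phi_t+\sigma(y_t)\big).\tag{5}$$

Let $\Gamma=F(1,t)-F(g,s)$. We claim that $\Gamma>0$, with two exceptions in which $\Gamma=0$. The first is $gz_s=z_t$. The second is $s=t=1$ with $g$ fixing $i_1$.

The claim proves the theorem. Herding picks $\Pi z_0$ and then $\Pi z_1$ by the order of the list. By induction, every later choice is unique and is the intended one. We prove the claim in three cases.

**Case 1: $t\le k/2$.** Here $Y_t=y_t=0$ and $0<\bar p\le k/m$. Also $\phi_a\ge1/4$ for all $a\le t$.

First suppose that $s\ge k$, so that $\phi_s=0$. By (S2), $-z_s\le Q_s+\kappa\mathbf 1_S$ entrywise. The $(a+1)$-th largest entry of the right-hand side is $\psi_{\max\{a-|S|,0\}}\le\psi_a+2|S|/k^2$. The rearrangement inequality gives

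$$-\langle P_t,gz_s\rangle\le\langle P_t,Q_t\rangle+\frac{2|S|}{k^2}\,m\bar p.$$

Hence $\Gamma\ge\bar p\,(1/4-2|S|m/k^2-m^{-1/3})>0$.

Now suppose that $s<k$, so that $y_s=0$. Again by rearrangement,

$$F(g,s)\le\langle P_t,gQ_s\rangle+\bar p\phi_s\le\sum_{a<\min\{s,t\}}\phi_a\psi_a+\bar p\phi_s.$$

If $s>t$, then $\Gamma\ge\bar p(\phi_t-\phi_s)>0$. If $s<t$, then

$$\Gamma\ge\sum_{a=s}^{t-1}\psi_a(\phi_a-\bar p)>0.\tag{6}$$

If $s=t$, then $\Gamma\ge0$. The nonzero terms of $(\phi_a)$ and $(\psi_a)$ are strictly decreasing, so equality forces $g$ to fix $i_1,\dots,i_t$. For $t\ge2$ this means $g=1$, and for $t=1$ it is the second exception.

**Preparation for the remaining cases.** From now on $t>k/2$, so $\phi_t\le1/4$. Since $\phi_a\psi_a\ge(\phi_a^2-\phi_{a+1}^2)/2$, we have

$$\langle P_t,Q_t\rangle\ge(1-\phi_t^2)/2>0.46.\tag{7}$$

If $(g,s)$ is aligned with $t$, fix $a\in W_t$ and $b\in W_s$ with $a\sim b$, and call $u=(s-b)-(t-a)$ the *offset*. Then $|u|<k$ and $s\sim t+u$.

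**Case 2: $(g,s)$ is not aligned with $t$, or has negative offset.** We first show that

$$E:=\langle P_t,\,g(Q_s-e_{i_{s+1}})\rangle\le0.08.$$

Without alignment, (4) gives $E\le\kappa k/25\le0.08$. Suppose instead that the offset is $-v<0$. Then $i_{s+1},\dots,i_{s+v}$ are the coordinates $i_{t-v+1},\dots,i_t$, which carry the $v$ largest entries of $P_t$. By (3), none of them lies in $A_s$. Since $\sigma(Q_s)\le1$, we obtain $E\le\phi_v-\phi_{v-1}\le0$.

Next we show that

$$E':=-\langle Y_t,gz_s\rangle+\phi_s\|Y_t\|_1/m\le\kappa\|Y_t\|_1+0.01.$$

All entries of $z_s$ are at least $-\kappa$, which suffices if $s\ge k$ or $\|Y_t\|_1\le m/100$. Otherwise $-z_s\le\kappa\mathbf 1_{B_1}$, and Lemma 10(ii) gives $E'\le(\kappa/2+1/m)\|Y_t\|_1\le\kappa\|Y_t\|_1$.

By (S3) we have $\bar p\le1+\log m$. Using (S2) and $\sigma(P_t)/m\le0.01$, we find

$$F(g,s)=E+E'+\frac{\phi_s\sigma(P_t)}m-\langle P_t,gy_s\rangle+\bar p\,\sigma(y_s)\le\kappa\|Y_t\|_1+0.1+o(1).$$

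On the other hand, (5), (7) and (S4) give $F(1,t)\ge\kappa\|Y_t\|_1+0.36-o(1)$. Thus $\Gamma\ge1/4$.

**Case 3: $(g,s)$ is aligned with $t$ and has offset $u\ge0$.** Now $g=1$, $y_s=y_{t+u}$ and $\phi_s=\phi_{t+u}\le\phi_t$. Since $s-b\ge u$, we have $s-j\sim t+u-j$ for $0\le j<u$. So the $u$ largest entries of $Q_s$ sit at $i_{t+1},\dots,i_{t+u}$, which lie outside $A_t$ by (3). Rearranging the other entries gives

$$\langle P_t,Q_s\rangle\le\sum_{j<t}\phi_j\psi_{j+u}\le(1-u/k)\,\langle P_t,Q_t\rangle,$$

where we used $\psi_{j+u}\le(1-u/k)\psi_j$. Because $g=1$, there are no cross terms between $S$ and its complement. Using $|S|\bar p\le\sqrt m+\|Y_t\|_1$ and (S5), we obtain

$$\Gamma\ge\frac{0.46\,u}k-\big(\|Y_t\|_1+|S|\bar p\big)\|y_{t+u}-y_t\|_\infty\ge\frac{0.26\,u}k.$$

This settles $u\ge1$.

It remains to treat $u=0$ with $s\ne t$. Then $s,t>k^2$, $i_{s+1}=i_{t+1}$ and $y_s=y_t$, so $\Gamma=\langle P_t,Q_t-Q_s\rangle$. The vector $Q_s$ is a rearrangement of $Q_t$. As in Case 1, it follows that $\Gamma>0$ unless $Q_s=Q_t$, and in that event $z_s=z_t$. This proves the claim. ∎

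### 3.2. Proof of Theorem 3

We store the error in one coordinate. It grows like $\sqrt t$ until time $k^2$ and oscillates afterward.

**Proof** (of Theorem 3). Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define

$$\rho(t)=\begin{cases}\chi(t/k)\sqrt t&\text{if }0\le t\le k^2,\\[4pt] k+\dfrac{3k}{4\pi}\sin\dfrac{2\pi(t-k^2)}{3k^2}&\text{if }t\ge k^2.\end{cases}$$

This function is continuously differentiable, and $\rho'\ge-1/(2k)$. With $\tau=\min\{\max\{t,k\},k^2\}$, we have

$$\rho(t)=O(\tau^{1/2}),\qquad|\rho'(t)|=O(\tau^{-1/2}),\qquad|\rho''(t)|=O(\tau^{-3/2}),$$

where the last bound excludes $t=k^2$. Moreover $\rho(t)\ge\frac34\sqrt\tau$ for $t\ge2k$.

Fix $j\in S$ and let $Y_t=\epsilon\rho(t)e_j$ for a small absolute constant $\epsilon>0$. Conditions (S1)–(S3) follow directly, with $\|Y_t\|_1\le2k\le m/100$. Since $\tau$ is nondecreasing in $t$, the left side of (S4) is

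$$O\big(\epsilon\tau^{1/2}(\tau^{-1/2}+1/k)\big)=O(\epsilon).$$

Since $\sqrt m=O(\tau^{1/2})$, the left side of (S5) is $O(\tau^{1/2}\cdot\epsilon u\tau^{-3/2})=O(\epsilon u/k)$. So for small $\epsilon$ we have a schedule. Let $\mathcal X$ be the set given by Theorem 9. It is irreducible, so it suffices to consider ordinary Herding.

The vector $p_t=P_t+Y_t$ has at most $k+1\le m/2$ nonzero entries. By Cauchy–Schwarz, $\sigma(p_t)^2/m\le\|p_t\|_2^2/2$. Therefore

$$\|w_t\|_2^2=\Theta(\|p_t\|_2^2)=\Theta\big(\min\{t,k\}+\rho(t)^2\big)=\Theta(\min\{t,d^2\}),$$

which is (i).

For (ii), identify $H$ with $\mathbb R^d$ through an orthonormal basis whose first vector is $\Pi e_j/\|\Pi e_j\|_2$. The first coordinate of $-w_t$ is then

$$\frac{\epsilon\rho(t)-\sigma(p_t)/m}{\sqrt{1-1/m}}=\epsilon\rho(t)+O(1).$$

For $t\ge k^2$ the function $\rho$ is at least $3k/4$, and it oscillates with amplitude $3k/(4\pi)$. ∎

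### 3.3. Proof of Theorem 4

Condition (S4) allows only $O(m)$ units of error to be held constant. Error that is being removed at the full rate $\kappa$, however, costs nothing. We fill $\Theta(\log m)$ subsets of $S$ one after another, each faster than the last, so that at one moment they are all draining together.

**Proof** (of Theorem 4). Let $J=\{j\in\mathbb N:m^{1/4}\le2^j\le m^{1/3}\}$, and choose disjoint sets $S_j\subset S$ with $|S_j|=2^j$ for $j\in J$. Let $f(\xi)=1-\sin\xi$ on $[-3\pi/2,\pi/2]$, and let $f=0$ elsewhere. Then $0\le f\le2$, $|f'|\le1$, and $f'$ is $1$-Lipschitz. On the support of $f$ we have $1+f'(\xi)\le\xi^2/2$.

Put $\epsilon=10^{-4}$ and $\ell_j=\epsilon k^2/2^j$. For $0\le t\le4k^2$, define

$$Y_t=\kappa\sum_{j\in J}\ell_jf(\xi_j)\mathbf 1_{S_j},\qquad\xi_j=\frac{t-2k^2}{\ell_j}.$$

This vanishes unless $|t-2k^2|<k^2/2$, so it extends periodically as (S1) requires.

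**Checking the schedule.** The entries of $y_t$ have absolute value at most $\kappa$, and at most $2m^{1/3}$ of them are nonzero. This gives (S2). The entries of $Y_t$ on $S_j$ are equal, and their sum is $\kappa\epsilon k^2f(\xi_j)\le4\epsilon k$. This gives (S3), with $\|Y_t\|_\infty\le m^{3/4}$.

If $f(\xi_j)\ne0$, then $|\xi_j|\le5$ and the entries of $y_t+\kappa\mathbf 1$ on $S_j$ are at most $\kappa(\xi_j^2/2+1/\ell_j)$. Since $\xi_{j+1}=2\xi_j$,

$$\langle Y_t,y_t+\kappa\mathbf 1\rangle\le8\epsilon\sum_{j\in J:\,|\xi_j|\le5}\Big(\frac{\xi_j^2}2+\frac1{\ell_j}\Big)\le8\epsilon\Big(\frac{50}3+o(1)\Big)<\frac1{10}.$$

This is (S4). Finally, $\|y_{t+u}-y_t\|_\infty\le\kappa u/\min_j\ell_j=O(um^{-8/3})$, which implies (S5).

**Stretching the set.** Let $\mathcal X$ be the set given by Theorem 9, and put $\lambda(x)=\langle\mathbf 1_S,x\rangle$. Then $|\lambda(x)|\le5$ on $\mathcal X$. At each time $t\equiv2k^2\pmod{3k^2}$ we have $\|Y_t\|_1=|J|\kappa\epsilon k^2=\Omega(m\log m)$, and so

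$$\lambda(-w_t)=\|Y_t\|_1-\frac{|S|}m\,\sigma(P_t+Y_t)=\Omega(d\log d).$$

Choose an invertible linear map $T$ on $H$ with $\|Tx\|_2^2=\|x\|_2^2+\lambda(x)^2$. The set $T\mathcal X$ has $\delta\le6$, and its mean and the centers of both its ellipsoids are $0$. Give it the listing inherited from $\mathcal X$.

For an affine-invariant $M$, the matrix $M(T\mathcal X)$ is a multiple of $T^{-\mathsf T}T^{-1}$. Hence Herding on $T\mathcal X$ with this matrix has weights $Tw_t$. At the times above, $\|Tw_t\|_2\ge|\lambda(w_t)|=\Omega(d\log d)$. ∎

## 4. Lower Bound for John's Position

The example is a thin polytope whose bottom face is wider than its top face. Herding prefers the bottom face until a large vertical error has built up.

**Proof** (of Theorem 6). We work in $H_0\times\mathbb R\cong\mathbb R^d$, where $H_0$ is the hyperplane $\mathbf 1^\perp$ in $\mathbb R^d$. For $1\le i,j\le d$, put

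$$v_i=e_i-\frac{\mathbf 1}d,\qquad c_{ij}=\frac12\Big(v_i-\frac{v_j}{d-1}\Big),\qquad r=\frac1{\sqrt{d(d-1)}}.$$

The *top* points of $\mathcal X$ are $(c_{ij},r)$ for all $i,j$. The *bottom* points are $(v_i,-r)$ for all $i$, together with $(c_{ij},-r)$ for $i\ne j$. There are $d^2$ points of each kind, so $\mu=0$ by symmetry. Also $\delta\le1$.

**The set is in John's position.** Let $\Delta=\operatorname{conv}\{v_i\}$ and $C=\operatorname{conv}\{c_{ij}\}$. The points $-v_j/(d-1)$ are the centers of the facets of $\Delta$. Hence $C\subset\Delta$, and

$$C\times[-r,r]\subset\mathcal K\subset\Delta\times[-r,r].$$

For $u\in H_0$ write $a=\max_iu_i$ and $b=-\min_iu_i$. Summing $(a-u_i)(u_i+b)\ge0$ over $i$ gives $\|u\|_2^2\le dab$. Thus

$$\max_{c\in C}\langle u,c\rangle=\frac12\Big(a+\frac b{d-1}\Big)\ge\sqrt{\frac{ab}{d-1}}\ge r\|u\|_2.$$

So $\mathcal K$ contains the ball of radius $r$ around $0$. This ball touches the boundary of $\mathcal K$ at $(0,\pm r)$ and at the points $(-v_j/(d-1),0)$. These contact points carry a distribution with mean $0$ and covariance proportional to $I$. By John's criterion (Ball (1997)), the ball is the largest ellipsoid in $\mathcal K$.

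**One step of Herding.** Write the weight as $(u,\zeta)$. The best bottom score and the best top score are, respectively,

$$a-r\zeta\qquad\text{and}\qquad\frac12\Big(a+\frac b{d-1}\Big)+r\zeta.\tag{8}$$

The chosen point has first component $v_i$ or $c_{ij}$ with $u_i=a$. On the top this holds because $i$ and $j$ are optimized independently. On the bottom it holds because $-u_j/(d-1)\le a$.

Inspecting the entries of $v_i$ and $c_{ij}$, we see that each step lowers a largest coordinate of $u$ by an amount in $[1/3,1]$. It raises every other coordinate by an amount in $[0,1/d]$. A largest coordinate is nonnegative, so $b\le1$ at all times.

**Flat times are rare.** Put $\eta=1/500$ and $N=\lfloor d/12\rfloor$. Call a time *flat* if $a\le\eta$. Suppose that $t$ is flat, and consider the next $N$ steps. Once a coordinate has been lowered in this period, it stays at most $\eta+1/12-1/3<-1/8$, so it is not lowered again.

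After $s\le N$ steps there are therefore $s$ coordinates below $-1/8$. The coordinates sum to zero, so $a\ge s/(8d)$. Thus $t+s$ can be flat only if $s\le8\eta d$. It follows that any $N$ consecutive times include at most $8\eta d+1\le N/4$ flat times.

**The drift.** Put $Z=\eta d/8$. At a time that is not flat and has $\zeta\le Z$, the first score in (8) exceeds the second by at least

$$\frac\eta2-\frac1{2(d-1)}-\frac{\eta dr}4>0.$$

A bottom point increases $\zeta$ by $r$, a top point decreases it by $r$, and $Nr\le1$. So a run of $N$ steps that starts with $\zeta\le Z-1$ increases $\zeta$ by at least $Nr/2\ge1/30$. Any other run of $N$ steps ends with $\zeta\ge Z-2$. By induction, $\zeta\ge\min\{j/30,Z-2\}$ at time $jN$. Consequently $\zeta\ge Z-3=\Omega(d)$ for all $t\ge d^2$, which proves (i).

For (ii), let $T$ multiply the last coordinate by $1/r$. The set $T\mathcal X$ has $\delta\le\sqrt2$. Every run of Herding on it with $M_{\rm J}$ is the image under $T$ of an ordinary run on $\mathcal X$. For $t\ge d^2$, the last coordinate of the weight is therefore $\zeta/r=\Omega(d^2)$.

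**Tightness.** Suppose that the largest inscribed ellipsoid is centered at $\mu=0$. By John's theorem, Lemma 7 applies to $M_{\rm J}$ with radii $1$ and $d$. The unit ball of $M_{\rm J}$ lies in $\mathcal K$, so $\|w_t\|_2\le\delta(d^2/2+d)$. If the set is also in John's position, Lemma 7 applies to $I$ with radii $\delta/d$ and $\delta$, and it gives $\|w_t\|_2\le\delta(d/2+1)$. ∎

By Lemma 7, ordinary Herding has error $O(\delta d/t)$ on the set $T\mathcal X$. Moving this set to John's position thus makes the error worse by a factor of $\Omega(d)$.

## 5. Matching Upper Bounds

**Proof** (of Theorem 5). Change coordinates so that $\mu=0$ and the smallest enclosing ellipsoid is the Euclidean unit ball. John's theorem (Ball (1997)) provides a distribution on $\mathcal X$ with mean $0$ and covariance $I/d$. Let $h(w)=\max_{x\in\mathcal X}\langle w,x\rangle$. Under this distribution,

$$-w=d\,\mathbb E\big[(h(w)-\langle w,x\rangle)\,x\big].$$

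The right side is a nonnegative combination of points of $\mathcal X$ with total weight $d\,h(w)$. Therefore

$$-w\in d\,h(w)\,\mathcal K.\tag{9}$$

In particular $h(w)\ge\|w\|_2/d$, so $\mathcal K$ contains the ball of radius $1/d$.

**Part (i).** Return to the original coordinates, and let $M=M_{\rm L}+I/(2\delta)^2$. The body $\mathcal K-\mu$ lies between the $M$-balls of radii $1/d$ and $\sqrt2$. Lemma 7 gives $\|w_t\|_2\le2\delta\|w_t\|_M\le2\delta(d+\sqrt2)$.

**Part (ii).** In the new coordinates the algorithm is ordinary Herding, and Lemma 7 gives $\|w_s\|_2\le d/2+1$ for all $s$. We bound $h(w_t)$ by the method of Shamir and Zhang (2013). For every vector $v$,

$$\|w_{s+1}-v\|_2^2\le\|w_s-v\|_2^2-2\big(h(w_s)-h(v)\big)+1.$$

For $0\le j\le t$, let $\beta_j$ be the average of $h(w_{t-j}),\dots,h(w_t)$. Summing over $t-j\le s\le t$ gives

$$\beta_j\le h(v)+\frac12+\frac{\|w_{t-j}-v\|_2^2}{2(j+1)}.\tag{10}$$

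Taking $v=w_{t-j}$ yields $h(w_{t-j})\ge\beta_j-1/2$. Hence, for $j\ge1$,

$$j\beta_{j-1}=(j+1)\beta_j-h(w_{t-j})\le j\beta_j+\tfrac12.$$

Let $N=\min\{t,d^2\}$. Either $w_{t-N}=0$ or $N=d^2$, and $(d/2+1)^2\le\frac54(d^2+1)$. So (10) with $v=0$ gives $\beta_N\le9/8$. It follows that

$$h(w_t)=\beta_0\le\frac98+\sum_{j=1}^N\frac1{2j}\le\ln d+2.$$

By (9), in the original coordinates we have $-w_t\in d(\ln d+2)(\mathcal K-\mu)$. Every point of $\mathcal K-\mu$ has norm at most $2\delta$, which completes the proof. ∎

## 6. Conclusions

### 6.1. Remarks

Theorems 3 and 4 have versions for uniformly random tie-breaking. In Theorem 9, add $G$-orbits of points very close to $\Pi z_0$ until they make up $99\%$ of the set. The size remains $O(d^4)$, and with probability at least $0.99$ the first choice is one of the new points. The intended run visits only finitely many weights, so its strict inequalities survive a sufficiently small perturbation. The remaining ties, at the second step, are between symmetric choices. Herding therefore follows an image of the intended run under $G$, and the Euclidean lower bounds persist.

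Theorem 9 also holds for the variant of Herding that minimizes $\|w_{t+1}\|_2$ at each step. This rule subtracts $\|x\|_2^2/2$ from each score, and

$$\|\Pi gz_s\|_2^2=\big(1+\|Q_s\|_2^2-\phi_s^2/m\big)+\|\Pi y_s\|_2^2.$$

The bracket is nondecreasing in $s$ and constant for $s\ge k$. In Case 1 the gap $\Gamma$ can therefore decrease only when $s<t$. It then decreases by at most $(\kappa+2/m)\sum_{a=s}^{t-1}\psi_a$, which (6) absorbs. In Case 2 it decreases by $o(1)$. In Case 3 it decreases by at most $2m^{-1/3}\|y_{t+u}-y_t\|_\infty\le0.01\,u/k$.

### 6.2. Open questions

Our bounds for general preconditioners rely on symmetry, so they say nothing about a matrix $M$ that is chosen to break it. Does every finite set admit some positive definite $M$ for which (1) has error $O(\delta\sqrt d/t)$?

All of our lower bounds start from $w_0=0$, which in our examples is also $\mu$. We do not know whether a single irreducible set can force error $\Omega(\delta d/t)$ from every initial weight.

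The sets in Theorems 3 and 4 have $O(d^4)$ points and require $d+1$ to be prime. It would be interesting to find such examples in every dimension, or examples that consist of a single orbit.

## Appendix A. Proof of Lemma 10

Choose the blocks independently, with $B_j$ a uniformly random $k$-subset of $U_{j\bmod3}$. Put $q=4k/m\le8\cdot10^{-6}$. A fixed set of $N$ coordinates is contained in $B_j$ with probability at most $q^N$.

**Different blocks.** Let $j\ne j'$ and $N=\lceil k/100\rceil$. Conditioning on $B_{j'}$ gives

$$\Pr\big[|B_j\cap gB_{j'}|\ge N\big]\le\binom kNq^N\le(100eq)^N\le2^{-N}.$$

**The same block.** Let $g\ne1$, and suppose that $|B_j\cap gB_j|>k/100$. Since $g$ has at most one fixed point, more than $k/100-1$ coordinates $i$ satisfy $g(i)\ne i$ and $\{i,g(i)\}\subset B_j$. Each of these pairs meets at most two others. So for large $m$ we can select $N=\lceil k/400\rceil$ disjoint pairs. The probability that $B_j$ contains $N$ disjoint pairs of this form is at most

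$$\binom mNq^{2N}\le(6400e\,k/m)^N\le2^{-N}.$$

**The first block.** Suppose that $\|Y_t\|_1>m/100$, and put $\theta=m^{-4/5}$. By (S3), every entry satisfies $0\le\theta Y_t(i)\le1$, so $e^{\theta Y_t(i)}-1\le2\theta Y_t(i)$. Expanding the product below and bounding each term gives

$$\mathbb E\,e^{\theta\langle Y_t,\mathbf 1_{gB_1}\rangle}=\mathbb E\prod_i\Big(1+\big(e^{\theta Y_t(i)}-1\big)\mathbf 1_{gB_1}(i)\Big)\le\prod_i\big(1+2q\theta Y_t(i)\big)\le e^{2q\theta\|Y_t\|_1}.$$

By Markov's inequality, (ii) fails for this $t$ and $g$ with probability at most $e^{-\theta\|Y_t\|_1/4}\le e^{-m^{1/5}/400}$.

There are $O(m^4)$ triples $(j,j',g)$. By (S1) there are also only $O(m^4)$ distinct pairs $(Y_t,g)$. For large $m$ the total failure probability is therefore less than $1$. ∎
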